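# The Limits of Quantile Thresholds for Prophet Inequalities with Discounted I.I.D. Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quantile thresholds for i.i.d. rewards that are discounted over $S$ phases. For equal-length phases and a common discount factor, Kim and Perchet showed that acceptance probability $1/B$, where $B$ is the total discount weight, is asymptotically optimal among single-quantile policies. For general profiles, their optimality result covers only acceptance probabilities that ignore the base distribution. We determine what is possible without this restriction.

With arbitrary phase lengths, the optimal worst-case single-quantile ratio is exactly $1/(S+\frac1{e-1})$, even if the discount factor is common. With equal lengths and arbitrary factors, it is $(1+o(1))\ln\ln S/\ln S$, and a constant ratio takes $\Theta(\log S)$ distinct quantiles. For each finite profile, we express the optimal single-quantile ratio as a finite-dimensional optimization, estimate it within universal constants by one scalar equation, and characterize when $1/B$ attains it. We also give an explicit formula for infinite summable log-convex discounts.

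## 1 Introduction

A prophet inequality compares a gambler, who must accept or reject each reward on arrival, with a prophet who takes the largest one. For independent nonnegative rewards, a fixed value threshold earns half of the prophet's expectation [14]. For i.i.d. rewards, a fixed threshold with randomized tie-breaking earns a $1-1/e$ fraction [6, 7].

Kim and Perchet [12] study an intermediate model. The rewards are $X_i=w_iY_i$, where the $Y_i$ are i.i.d. and the known weights $w_i$ decrease over $S$ phases. A *single-quantile policy* accepts the first $Y_i$ in the top $p$ fraction of its distribution. They choose $p=1/B$, where $B=\sum_iw_i$ is the *effective horizon*.

Their *canonical model* has equal-length phases and a common discount factor. There, $1/B$ is asymptotically optimal even if $p$ may depend on the distribution, and it beats fixed value thresholds when the discounting is nontrivial. For general profiles, they prove it optimal only among probabilities that do not depend on the distribution [12, Theorem 19].

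The gambler does know the distribution, so this leaves open how good quantile thresholds can be. We show that using this knowledge can improve on $1/B$ by an unbounded factor. We also show that removing either canonical assumption destroys every constant guarantee, however $p$ is chosen. The worst-case ratios are as follows.

| Profiles with $S\ge2$ phases | Probability $1/B$ | Best single quantile |
|---|---|---|
| Arbitrary lengths | $0$ | exactly $1/(S+\frac1{e-1})$ |
| Equal lengths, $S\to\infty$ | $O(S^{-1/2})$ | $(1+o(1))\ln\ln S/\ln S$ |

Our analysis replaces the number $B$ by the function
$$\phi(p)=\Big(\sum_i w_i(1-p)^{i-1}\Big)^{-1},$$
which satisfies $\phi(0)=1/B$. Up to scaling and limits, hard distributions correspond to concave functions lying below $\phi$. In the canonical model $\phi$ is convex, so straight lines suffice, and these give the two-point instances of [12]. In general, a hard distribution can spread its value over many scales, and one quantile serves only one of them.

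Our contributions are the following.

- **The exact ratio for $S$ phases.** We prove matching bounds of $1/(S+\frac1{e-1})$ for arbitrary phase lengths (Theorems 1 and 5). This is $1-1/e$ for one phase. For two phases it is about $0.387$, already below the $1/2$ of a value threshold.

- **The number of quantiles needed.** For $S$ equal-length phases and $k$ distinct acceptance probabilities, the worst-case ratio is $(1+o(1))\ln\lambda/\lambda$ as $\lambda=(\ln S)/k\to\infty$ (Theorems 2 and 6). Taking $S=n$ covers all nonincreasing discount sequences of length $n$.

- **The optimum for a given profile.** For finite profiles, we give an exact formula for the single-quantile ratio and a scalar estimate of it (Theorems 9 and 10). When $B>1$, the probability $1/B$ is optimal if and only if $\phi$ lies above its tangent at $1/B$ (Theorem 12). Among infinite, positive, summable log-convex discounts, this happens only for geometric ones (Theorem 14).

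## 2 Related Work

**Threshold policies.** The stationary single-threshold constant $1-1/e$ is tight on two-point instances [7]. Perez-Salazar, Singh and Toriello [13] give its finite-horizon value and study policies with $k$ thresholds. In their undiscounted setting, extra thresholds improve only the constant.

**Discounted prophet inequalities.** The closest work is [12], whose model we use throughout. Boshuizen [4] proved the optimal ratio $1/(1+\gamma)$ for infinite geometric discounting, and [12] attains it with $p=1/B$. Corollary 13 extends the canonical optimality theorem of [12] to every finite horizon and to nonincreasing discount factors.

**Random horizons.** If a random horizon $H$ has $\mathbb P(H\ge i)=w_i$, the gambler faces our problem. Alijani et al. [2] use acceptance probability $1/\mathbb EH$ in that model. Giambartolomei, Mallmann-Trenn and Saona [8] construct horizons on which single thresholds have no constant guarantee. Their benchmark $\mathbb E\max_{i\le H}Y_i$ is at least ours by Jensen's inequality, so their impossibility result does not imply ours.

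**Techniques.** Multiscale instances and geometric weight classes appear in the discounted secretary problem [3]. We also use the ex ante relaxation [1, 5], the correlation gap [16], and the increasing convex order [15]. Theorem 10 is in the spirit of Orlicz-norm estimates for weighted maxima [9]. The concavity used in Theorem 14 also follows from Kaluza's theorem [11]. We prove the forms of these facts that we need.

## 3 Problem Statement

The $n$ observations are split into consecutive phases $\mathcal T_1,\dots,\mathcal T_S$ of lengths $n_1,\dots,n_S$. Given factors $\gamma_s\in[0,1]$, let $\Gamma_0=1$ and $\Gamma_s=\gamma_1\cdots\gamma_s$. The *profile* $w$ is defined by $w_i=\Gamma_{s-1}$ for $i\in\mathcal T_s$, and $B=\sum_iw_i$. We put $w_i=0$ for $i>n$.

The base distribution $D$ is nonnegative with positive finite mean. Write $Y_i=Q(U_i)$, where $Q$ is nonincreasing and the $U_i$ are independent uniform variables on $[0,1]$. The rewards are $X_i=w_iY_i$.

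**Quantile policies.** A *$k$-quantile policy* fixes $p_1,\dots,p_n\in[0,1]$, taking at most $k$ distinct values, and stops at the first time $\tau$ with $U_\tau\le p_\tau$. It earns zero if there is no such time. This definition includes randomized tie-breaking at atoms. The $p_i$ may depend on both $w$ and $D$.

**Benchmark and competitive ratio.** Let $\mathrm{OPT}(D)=\mathbb E\max_iX_i$, and let $V_k(D)$ be the supremum of the expected rewards of $k$-quantile policies. Define
$$\mathrm{CR}^{(k)}(w)=\inf_D\frac{V_k(D)}{\mathrm{OPT}(D)}.$$
For $k=1$ we write $V$ and $\mathrm{CR}$.

**The envelope of a profile.** Set
$$R(p)=\int_0^pQ(u)\,du,\qquad L(p)=\sum_iw_i(1-p)^{i-1},\qquad \phi=\frac1L .$$
Acceptance probability $p$ earns $R(p)L(p)$. Thus $V(D)\le1$ if and only if $R\le\phi$, and by scaling,
$$\frac1{\mathrm{CR}(w)}=\sup\{\mathrm{OPT}(D):R\le\phi\}.\tag{1}$$

With $\delta_l=w_l-w_{l+1}$, we also define
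$$A(p)=pL(p)=\sum_l\delta_l\big(1-(1-p)^l\big).\tag{2}$$
This is a concave increasing bijection of $[0,1]$. The function $\phi$ is nondecreasing, while $\phi(p)/p=1/A(p)$ is nonincreasing. Hence every tangent to $\phi$ has nonnegative slope and intercept.

In this notation, the guarantee of [12] for $p=1/B$ is $A(1/B)$. A constant base reward shows that this is exactly the ratio of that rule.

## 4 Fundamental Limits Outside the Canonical Model

We first keep the common discount factor and let the phase lengths vary.

**Theorem 1.** *Fix $S\ge1$ and $\varepsilon>0$. There are a common discount factor and positive rational phase proportions such that*
$$\mathrm{CR}(w)\le\frac1{S+\frac1{e-1}}+\varepsilon$$
*for all sufficiently large $n$ that give integer phase lengths.*

We next keep the lengths equal and let the factors vary.

**Theorem 2.** *Let $\lambda=(\ln S)/k$. For every $d\ge1$ there is a profile with $S$ phases of length $d$ such that*
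$$\mathrm{CR}^{(k)}(w)\le(1+o(1))\frac{\ln\lambda}{\lambda}.$$
*The error term tends to zero as $\lambda\to\infty$, uniformly in $k$ and $d$.*

Both theorems use the same construction. Fix integers $M,d\ge1$ and $K,r\ge2$, and a real $y$ with $yK\ge2$. The *ladder instance* has $M$ consecutive blocks. Block $s$ has length $n_s=d(Kr)^{s-1}$ and weight $K^{1-s}$. The base reward equals
$$v_j=yK^j\quad\text{with probability}\quad\pi_j=\frac1{yKn_j},\qquad j=1,\dots,M,$$
and is zero otherwise. These probabilities sum to at most $2/3$.

**Lemma 3.** *With $c=r/(r-1)$, the ladder instance satisfies*
$$\mathrm{OPT}\ge yK\big(1-e^{-M/(yK)}\big),\qquad V_k\le c^2k+3y .$$

*Proof sketch for Lemma 3 and Theorems 1 and 2.* Appendices A.1–A.3 contain the full proofs.

The value $v_s$ is rare in block $s$, where it contributes one unit in expectation. If $yK\gg M$, the prophet collects almost all $M$ units. A quantile that accepts $v_s$ also accepts it in block $s+1$, where it is $Kr$ times more numerous and worth only $y$. This limits each quantile to about one unit.

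Theorem 2 follows by fitting as many blocks as possible into $S$ equal phases. For Theorem 1, we place the stationary two-point instance in the first block. This raises the prophet's gain from that block from $1$ to $e/(e-1)$, while the gambler's value stays near $1$. ∎

**Quantile versus value thresholds.** Value thresholds guarantee $1/2$ on every profile [14]. The advantage of quantile thresholds in the canonical model [12, Appendix A.1] can therefore be reversed by two unequal phases, and the gap grows without bound with $S$. The next section shows that both upper bounds are tight.

## 5 Matching Quantile Algorithms

### 5.1 Bounding the Prophet

Let $q_i$ be the probability that the prophet selects observation $i$, with ties broken uniformly. These numbers sum to one and are equal within each phase.

**Lemma 4.** *Let $V_*=\max_iR(q_i)L(q_i)$. Then $V_*\le V$ and*
$$\mathrm{OPT}\le V_*\sum_iw_i\phi(q_i).$$

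*Proof.* Each $q_i$ is an available acceptance probability, so $V_*\le V$. An event $E$ of probability $q$ satisfies $\mathbb E[Y_i\mathbf 1_E]\le R(q)$. Hence $\mathrm{OPT}\le\sum_iw_iR(q_i)$. Finally, $R(q_i)\le V_*\phi(q_i)$. ∎

### 5.2 Algorithms

The single-quantile algorithm compares the at most $S$ distinct numbers $q_i$ and uses the best one as its acceptance probability. It earns $V_*$.

**Theorem 5.** *For every profile with $S$ phases and every base distribution,*
$$\mathrm{OPT}\le\Big(S+\frac1{e-1}\Big)V_* .$$
*Consequently, the infimum of $\mathrm{CR}(w)$ over these profiles is $1/(S+\frac1{e-1})$.*

*Proof.* Define
$$h(u)=\frac{u}{1-e^{-u}}=\frac u2+\frac u2\coth\frac u2,\qquad h(0)=1.$$
This function is convex, because $(x\coth x)''=2(x\coth x-1)/\sinh^2x\ge0$. Thus $h(u)\le1+u/(e-1)$ on $[0,1]$.

Let $q$ be the value of $q_i$ in phase $s$, and put $u_s=n_sq$. The first $n_s$ weights of the profile are all at least $\Gamma_{s-1}$, so
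$$L(q)\ge\Gamma_{s-1}\sum_{i=0}^{n_s-1}(1-q)^i\ge\frac{n_s\Gamma_{s-1}}{h(u_s)}.$$
Phase $s$ therefore contributes at most $h(u_s)$ to the sum in Lemma 4. Since $\sum_su_s=1$, that sum is at most $S+1/(e-1)$. Theorem 1 gives the last assertion. ∎

Equal phase lengths allow a better guarantee, because we can discard very small weights and treat comparable weights together.

**Theorem 6.** *For $S\ge2$ equal-length phases, every $k\ge1$, and every real $K>1$,*
$$\frac1{\mathrm{CR}^{(k)}(w)}\le K+2+\max\Big\{1,\frac{\lceil\log_KS\rceil}{k}\Big\}.$$
*In particular, $\mathrm{CR}^{(k)}(w)\ge(1-o(1))\ln\lambda/\lambda$ as $\lambda=(\ln S)/k\to\infty$. Also, $\mathrm{CR}^{(k)}(w)\ge1/5$ when $k\ge\lceil\log_2S\rceil$.*

*Proof.* Let $J=\lceil\log_KS\rceil$ and fix $\theta>KV_k$. For $1\le j\le J$, define
$$C_j=\{i:K^{-j}<w_i\le K^{1-j}\},\qquad g_j=\sum_{i\in C_j}\mathbb E(X_i-\theta)^+ .$$
Every phase outside these classes has weight at most $1/S$. The expected maxima of those phases thus sum to at most $\mathbb E\max_{i\in\mathcal T_1}Y_i$. This is at most $2V$, by Theorem 5 applied to the first phase. Hence
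$$\mathrm{OPT}\le\theta+\sum_jg_j+2V_k .\tag{3}$$

Mark the $\min(k,J)$ classes with the largest $g_j$, and let $g$ be their total. At a time in class $C_j$, let $C_{j'}$ be the first marked class with $j'\ge j$, and accept if $Y_i>\theta K^{j'-1}$. After the last marked class, keep the last threshold. This is a $k$-quantile policy.

Let $z$ be the probability that it stops by the end of the last marked class. Any reward accepted by then exceeds $\theta/K$, so it is at least $\theta/K+(X_i-\theta)^+$. A time $i$ in a marked class is reached with probability at least $1-z$, independently of $X_i$. Once reached, it is accepted whenever $X_i>\theta$. Therefore
$$V_k\ge z\theta/K+(1-z)g\ge\min\{\theta/K,g\}.$$

Our choice of $\theta$ forces $g\le V_k$, so $\sum_jg_j\le\max\{1,J/k\}V_k$. Substitute this in (3) and let $\theta\downarrow KV_k$. The two consequences follow from $K=\lambda/\ln^2\lambda$ and $K=2$. ∎

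**Remark 7 (The gain over $1/B$).** Take $m$ phases of length $d$, the first with weight $1$ and the others with weight $m^{-1/2}$. Then $B\ge d\sqrt m$ and $A(p)\le dp+m^{-1/2}$, so $A(1/B)\le2/\sqrt m$. The same profile can be viewed as having two unequal phases. Theorem 5 thus gives $\mathrm{CR}(w)>0.387$ for every $m$.

## 6 The Optimal Ratio for a Given Profile

We now fix the profile. Lemma 8 and Theorems 9 and 12 also allow $n=\infty$, provided $B<\infty$.

### 6.1 An Exact Formula

For a continuous, concave, nondecreasing $G:[0,1]\to[0,\infty)$, define
$$\Pi(G)=B\,G(0)+\mathbb E\sup_iw_iG'(U_i).$$
The first term represents an arbitrarily rare reward that adds $G(0)$ to the mean.

**Lemma 8.** *If $G\not\equiv0$, then $\sup\{\mathrm{OPT}(D):R\le G\}=\Pi(G)$.*

**Theorem 9.** *Suppose $[0,1]$ is divided into finitely many nondegenerate closed intervals, with $\phi$ convex on $I_1,\dots,I_J$ and concave on the others. Then*
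$$\frac1{\mathrm{CR}(w)}=\sup_{\ell_1,\dots,\ell_J}\Pi\big(\min\{\phi,\ell_1,\dots,\ell_J\}\big),$$
*where each $\ell_j$ is affine with nonnegative coefficients and satisfies $\ell_j\le\phi$ on $I_j$.*

Such a division exists for every finite profile, since $\phi$ is then rational. Both results are proved in Appendix A.4.

### 6.2 A Scalar Estimate

**Theorem 10.** *For a finite profile, let $\rho\in(0,1]$ be the unique solution of*
$$\sum_{i=1}^nA^{-1}(\rho w_i)=1 .\tag{4}$$
*Then*
$$\frac\rho2\le\mathrm{CR}(w)\le\frac{4e}{3(e-1)}\,\rho<2.11\rho .$$

*Proof sketch.* The lower bound follows from Lemma 4. For the upper bound, we construct a concave function between $\frac34\phi$ and $\phi$ and apply Lemma 8. Appendix A.5 gives the details. ∎

Equation (4) shows where the effective horizon loses information. Convexity gives $A^{-1}(\rho w_i)\le w_iA^{-1}(\rho)$. Replacing each term of (4) by this bound yields exactly the guarantee $A(1/B)$. The loss is large even for familiar discounts.

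**Corollary 11.** *Let $w_i=i^{-a}$ for $i\le n$, with $a$ fixed and $n\to\infty$.*

1. *If $0<a<1$, then $\mathrm{CR}(w)=\Theta((\ln n)^{-a})$, while $A(1/B)=\Theta(n^{-a(1-a)})$.*
2. *If $a=1$, then $\mathrm{CR}(w)=\Theta(1/\ln\ln n)$, while $A(1/B)=\Theta(\ln\ln n/\ln n)$.*

The proof is in Appendix A.6.

### 6.3 When the Effective Horizon Is Optimal

**Theorem 12.** *Suppose $B>1$. Then $\mathrm{CR}(w)\ge A(1/B)$, with equality if and only if the tangent to $\phi$ at $1/B$ is at most $\phi$ throughout $[0,1]$.*

*Proof sketch.* Such a tangent gives a matching instance by Lemma 8. Conversely, distributions that approach equality must converge in probability to a constant along a subsequence. Their functions $R$ then converge to a line below $\phi$ that touches it at $1/B$. See Appendix A.7. ∎

**Corollary 13.** *For equal-length phases with $\gamma_1\ge\dots\ge\gamma_{S-1}$, we have $\mathrm{CR}(w)=A(1/B)$ at every finite horizon.*

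Appendix A.8 proves this by showing that $\phi$ is convex. We next consider factors ordered in the opposite direction.

## 7 Infinite-Horizon Log-Convex Discounting

Take infinitely many phases, each with one observation. Nondecreasing factors make the weights log-convex.

**Theorem 14.** *Suppose $0<\gamma_1\le\gamma_2\le\cdots$ and $B<\infty$. Then*
$$\mathrm{CR}(w)=\frac1{1+\mathbb E\sup_iw_i\phi'(U_i)}.$$
*This is strictly larger than $A(1/B)$ unless all factors are equal. If also $\sum_i(i-1)w_i\le B^2$, it equals $B/(2B-1)$.*

The proof, in Appendix A.8, shows that $\phi$ is concave.

For geometric weights, the formula returns the classical $1/(1+\gamma)$. For the quasi-hyperbolic profile with $\gamma_1=1/4$ and all later factors $3/4$, we have $B=2$ and $\sum_i(i-1)w_i=4$. Its optimal single-quantile ratio is $2/3$, whereas probability $1/B$ gives $3/5$.

## 8 Conclusion

Outside the canonical model, adapting the acceptance probability to the distribution can improve on the effective-horizon rule by an unbounded factor. In the worst case, the improvement stops at $1/(S+\frac1{e-1})$ for arbitrary phase lengths and at $(1+o(1))\ln\ln S/\ln S$ for equal lengths. For a given profile, one tangent line decides whether any improvement is possible. We have not determined the best constants in Theorem 10.

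## A Appendix

### A.1 Proof of Lemma 3: The ladder instance

**Expected optimal reward.** A draw of $v_s$ in block $s$ is worth $yK$. The probability that no block contains such a draw is $\prod_s(1-\pi_s)^{n_s}\le e^{-M/(yK)}$. This proves the first bound.

**Expected reward of a policy.** Let $b_s=n_sK^{1-s}=dr^{s-1}$ and $\mu_s=\sum_{j\ge s}v_j\pi_j$. The definitions give
$$v_j\pi_j=\frac1{b_j},\qquad\mu_s\le\frac c{b_s},\qquad\sum_{s\le j}b_s\le cb_j,\qquad\pi_jn_{j+1}=\frac ry .\tag{5}$$
Accepted rewards of size at most $y$ contribute at most $y$ in total. In block $s$, a reward exceeds $y$ exactly when $Y_i\ge v_s$.

Fix a probability $p>0$ used by the policy. Let $e_s$ be the expected number of times in block $s$ that are reached and have $p_i=p$. Then $e_s\le n_s$, and $z_p=p\sum_se_s$ is the probability of stopping at a time with $p_i=p$. Rewards above $y$ accepted at these times contribute
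$$F_p=\sum_se_sK^{1-s}\min\{R(p),\mu_s\}.$$
Put $\zeta=z_py/r$. We claim that
$$F_p\le c(c+2\zeta).\tag{6}$$

First suppose $p=\sum_{l>j}\pi_l+\vartheta\pi_j$ for some $1\le j\le M$ and $\vartheta\in(0,1]$. Since $c/r=c-1$, we have $R(p)\le(\vartheta+c-1)/b_j$. Using (5), we bound three groups of blocks, some of which may be empty.

- Blocks $s\le j$ contribute at most $cb_jR(p)\le c(\vartheta+c-1)$.
- Block $j+1$ contributes at most $ce_{j+1}/n_{j+1}\le c\min\{1,\zeta/\vartheta\}$, because $p\ge\vartheta\pi_j$.
- Blocks $s\ge j+2$ contribute at most $cz_p/(pn_{j+2})\le c\zeta$, because $p\ge\pi_{j+1}$.

Now $\vartheta+\min\{1,\zeta/\vartheta\}\le1+\zeta$. This is immediate if $\vartheta\le\zeta$, and otherwise follows from $(1-\vartheta)(\vartheta-\zeta)\ge0$. Adding the three bounds proves (6).

If instead $p>\sum_l\pi_l$, the first block contributes at most $c$ and the others at most $c\zeta$. So (6) holds in this case too.

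Finally, $\sum_pz_p\le1$. Summing over the at most $k$ values of $p$ bounds the expected reward by $y+c^2k+2cy/r\le c^2k+3y$. ∎

### A.2 Proof of Theorem 1: Unequal phase lengths

The tangent at $u=1$ to the convex function $h$ of Section 5.2 is $m_*+y_*u$, where
$$m_*=\frac{e}{(e-1)^2}\in(\tfrac12,1),\qquad y_*=\frac{e(e-2)}{(e-1)^2}\in(0,1).$$
Thus $m_*+y_*=e/(e-1)$, and
$$(y_*+m_*/u)(1-e^{-u})\le1\qquad(u>0).\tag{7}$$

Take the ladder with $M=S$, $r=K\ge4$ and $y=K^{-1/2}$. Its blocks are $S$ phases with common factor $1/K$, and their proportions do not depend on $d$. Modify the base distribution by lowering the probability of $v_1$ to $m_*\pi_1$ and placing all mass outside $\{v_1,\dots,v_S\}$ at $y_*$.

**Expected optimal reward.** We always have $X_1\ge y_*$. As in Appendix A.1,
$$\mathrm{OPT}\ge y_*+(\sqrt K-y_*)\big(1-e^{-(S-1+m_*)/\sqrt K}\big).$$
This bound is independent of $d$ and tends to $S+1/(e-1)$ as $K\to\infty$.

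**Expected reward of a policy.** If $p\le m_*\pi_1+\sum_{j\ge2}\pi_j$, the modification leaves $R(p)$ unchanged. Lemma 3 then bounds the reward by $c^2+3y$.

Otherwise, put $u=dp\ge m_*/(yK)$ and $a=1-(1-p)^d$. We have
$$\frac{R(p)}p\le y_*+\frac{m_*+c-1}u,\qquad A(p)\le a+\frac1K .$$
Also, $(1-p)^d\ge e^{-u}(1-p^2)^d\ge e^{-u}(1-u^2/d)$ and $u^2\le e^u-1$. Hence $a\le(1+1/d)(1-e^{-u})$. Combining this with (7) and $a\le u$ gives
$$R(p)L(p)\le\Big(1+\frac1d\Big)+(c-1)+\frac1K+\frac{m_*+c-1}{uK}\le c+\frac1d+\frac1K+3y .$$

The two cases show that $V\le c^2+3y+1/K+1/d$. Choosing $K$ large and then any sufficiently large $d$ proves the theorem. ∎

### A.3 Proof of Theorem 2: Equal phase lengths

Use the ladder with
$$r=\lceil\ln\lambda\rceil,\qquad K=\lceil\lambda\ln\lambda\rceil,\qquad y=\frac k{\ln\lambda},\qquad M=\Big\lfloor\frac{\ln S}{\ln(Kr)}\Big\rfloor .$$
Its blocks split into $\sum_{s\le M}(Kr)^{s-1}\le(Kr)^M\le S$ phases of length $d$. Append phases of weight zero until there are exactly $S$.

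As $\lambda\to\infty$, we have $M\sim k\lambda/\ln\lambda$ and $yK\ge k\lambda$, so $M/(yK)\to0$. Lemma 3 gives
$$\mathrm{OPT}\ge(1-o(1))\frac{k\lambda}{\ln\lambda},\qquad V_k\le(1+o(1))k,$$
uniformly in $k$ and $d$. ∎

### A.4 Proofs of Lemma 8 and Theorem 9: The exact formula

**Proof of Lemma 8.** Let $Z_i=G'(U_i)$. If $R\le G$, then for all $t\ge0$,
$$\mathbb E(Y_1-t)^+=\max_p\{R(p)-tp\}\le\max_p\{G(p)-tp\}=G(0)+\mathbb E(Z_1-t)^+ .$$
For $w_i>0$ and $T\ge0$ independent of $U_i$,
$$\mathbb E\max\{T,w_iY_i\}=\mathbb ET+w_i\mathbb E(Y_i-T/w_i)^+ .$$
So replacing $Y_i$ by $Z_i$ in a finite maximum lowers its expectation by at most $w_iG(0)$. Replace the coordinates one at a time, using monotone convergence if $n=\infty$. This gives $\mathrm{OPT}\le\Pi(G)$.

Conversely, take $Y_i=Z_i+(G(0)/\varepsilon)\mathbf 1\{U_i\le\varepsilon\}$. Its function $R$ is at most $G$. Fix a finite $N\le n$, and consider the events that exactly one, or none, of $U_1,\dots,U_N$ is at most $\varepsilon$. They give
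$$\mathrm{OPT}\ge(1-\varepsilon)^{N-1}G(0)\sum_{i\le N}w_i+\mathbb E\Big[\max_{i\le N}w_iZ_i\;\mathbf 1\{\min_{i\le N}U_i>\varepsilon\}\Big].$$
Let $\varepsilon\downarrow0$ and then $N\uparrow n$. ∎

**Proof of Theorem 9.** The function $\phi$ is smooth on $(0,1)$, so adjacent concave pieces can be merged. If $J=0$, the result is (1) together with Lemma 8. Assume $J\ge1$.

Given admissible lines, put $\ell=\min_j\ell_j$ and $G=\min\{\phi,\ell\}$. This function is continuous, nonnegative and nondecreasing. It equals the concave function $\ell$ on every $I_j$, and it is a minimum of concave functions on each remaining piece. At a junction $t$ we have $G(t)=\ell(t)$. Since $G\le\ell$,
$$G'(t-)\ge\ell'(t-)\ge\ell'(t+)\ge G'(t+).$$
Thus $G$ is concave. Lemma 8 and (1) give $\Pi(G)\le1/\mathrm{CR}(w)$.

Conversely, suppose $R\le\phi$, and extend $R$ by the constant $R(1)$ on $[1,\infty)$. The convex sets
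$$\{(p,x):p\ge0,\ x\le R(p)\}\quad\text{and}\quad\{(p,x):p\in I_j,\ x\ge\phi(p)\}$$
have disjoint nonempty interiors, so a line separates them. It is not vertical, because both projections contain $I_j$.

We obtain an affine $\ell_j$ with $\ell_j\le\phi$ on $I_j$ and $\ell_j\ge R\ge0$ on $[0,\infty)$. Its coefficients are therefore nonnegative. For these lines, $R\le G$ and hence $\mathrm{OPT}\le\Pi(G)$. Apply (1). ∎

### A.5 Proof of Theorem 10: The scalar estimate

The left side of (4) is continuous and strictly increasing in $\rho$. It vanishes at $0$ and is at least $1$ at $1$, so $\rho$ is well defined. Put $p_i=A^{-1}(\rho w_i)$ and omit indices of weight zero. Then
$$\sum_ip_i=1,\qquad w_i\phi(p_i)=p_i/\rho .\tag{8}$$

**Step 1: The guarantee.** The monotonicity of $\phi$ and of $\phi(p)/p$ gives $\phi(q_i)\le\phi(p_i)(1+q_i/p_i)$. By (8), $\sum_iw_i\phi(q_i)\le2/\rho$. Lemma 4 yields $\mathrm{CR}(w)\ge\rho/2$.

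**Step 2: A concave approximation of $\phi$.** Define
$$\widetilde L(p)=\sum_l\frac{l\,\delta_l}{1+(l-1)p}.$$
We claim that $\widetilde L\le L\le\frac43\widetilde L$. For $0<p<1$, put $x=1-p$. By (2), the ratio of the $l$th term of $L$ to that of $\widetilde L$ is
$$(1-x^l)\Big(1+\frac{x}{lp}\Big).$$
This is at least $1$, since $(1-x^l)/(lp)\ge x^{l-1}$.

With $u=-l\ln x$, we have $x/p=1/(e^{u/l}-1)\le l/u$. The ratio is therefore at most $f(u)=(1-e^{-u})(1+1/u)$. This function tends to $1$ at both ends of $(0,\infty)$. At a critical point, $e^u=1+u+u^2$, and so
$$f(u)=\frac{(1+u)^2}{1+u+u^2}\le\frac43 .$$
The claim follows, with the endpoints $p=0,1$ covered by continuity.

By Cauchy–Schwarz, with sums over the indices having $\delta_l>0$,
$$\frac1{\widetilde L(p)}=\min_{\sum_lt_l=1}\ \sum_lt_l^2\,\frac{1+(l-1)p}{l\,\delta_l}.$$
This is a minimum of nondecreasing affine functions. Hence $G=3/(4\widetilde L)$ is concave and nondecreasing, and $\frac34\phi\le G\le\phi$.

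**Step 3: The prophet's reward.** Let $\beta_i=w_i\mathbb E[G'(U_i)\mid U_i\le p_i]$, so that $\beta_ip_i=w_i(G(p_i)-G(0))$. Relabel the indices so that the $\beta_i$ are nonincreasing. Choosing the first index with $U_i\le p_i$ shows that
$$\mathbb E\max_iw_iG'(U_i)\ge\sum_i\beta_ip_i\prod_{j<i}(1-p_j)\ge(1-1/e)\sum_i\beta_ip_i .$$
The last step is summation by parts, using $1-\prod_{j\le l}(1-p_j)\ge(1-1/e)\sum_{j\le l}p_j$.

Add $BG(0)$ and use (1), Lemma 8 and (8):
$$\frac1{\mathrm{CR}(w)}\ge\Pi(G)\ge(1-1/e)\sum_iw_iG(p_i)\ge\frac{3(1-1/e)}{4\rho}.\qquad∎$$

### A.6 Proof of Corollary 11: Polynomial discounts

For $0<p\le1$ and $N=\lfloor1/p\rfloor$, we have $(1-p)^{N-1}\ge1/e$ and $(1-p)^N\le1/2$. Splitting the observations into consecutive groups of $N$ gives
$$\frac1e\sum_{i\le N}w_i\le L(p)\le2\sum_{i\le N}w_i .$$
Below, $\asymp$ hides constants that depend only on $a$.

If $a<1$, then
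$$A(p)\asymp\min\{p^a,pn^{1-a}\},\qquad A^{-1}(x)\asymp x^{1/a}+xn^{a-1}.$$
Equation (4) becomes $\rho^{1/a}\ln n+\rho\asymp1$, so $\rho\asymp(\ln n)^{-a}$.

If $a=1$, then
$$A(p)\asymp p\min\{\ln(e/p),\ln(en)\},\qquad A^{-1}(x)\asymp\frac{x}{\ln(e/x)}+\frac{x}{\ln(en)}.$$
Comparing the sum in (4) with an integral gives
$$\rho\Big[1+\ln\Big(1+\frac{\ln n}{\ln(e/\rho)}\Big)\Big]\asymp1 .$$
The bracket is $O(\ln\ln n)$, so $\rho=\Omega(1/\ln\ln n)$. Substituting this back shows that the bracket is $\Theta(\ln\ln n)$.

Theorem 10 now gives $\mathrm{CR}(w)$ in both cases. The estimates of $A(1/B)$ follow from $B\asymp n^{1-a}$ and $B\asymp\ln n$, respectively. ∎

### A.7 Proof of Theorem 12: The tangent condition

Put $\alpha=Q(1/B)$ and
$$\Delta=\alpha+\sum_iw_i(Y_i-\alpha)^+-\sup_iw_iY_i .$$
Since $w_iY_i\le w_i\alpha+w_i(Y_i-\alpha)^+$, we have $\Delta\ge0$. Moreover,
$$\mathbb E\Delta=BR(1/B)-\mathrm{OPT}.\tag{9}$$
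Thus $R\le\phi$ implies $\mathrm{OPT}\le B\phi(1/B)=1/A(1/B)$. This recovers the guarantee of [12].

**Sufficiency.** If the tangent $\ell$ at $1/B$ is at most $\phi$, then (1) and Lemma 8 give
$$1/\mathrm{CR}(w)\ge\Pi(\ell)=B\ell(1/B)=B\phi(1/B).$$

**Necessity.** Suppose $\mathrm{CR}(w)=A(1/B)$. Choose distributions $D_t$ with $R_t\le\phi$ and $\mathrm{OPT}(D_t)\to B\phi(1/B)$. By (9), $\mathbb E\Delta_t\to0$ and $R_t(1/B)\to\phi(1/B)$. The numbers $\alpha_t\le BR_t(1/B)$ are bounded, so we may assume they converge to some $\alpha_*$.

Fix $\varepsilon>0$ and a finite $N\le n$ with $w_{N+1}\le1/2$. Note that $w_2>0$, because $B>1$.

- If $Y_1,Y_2\ge\alpha_t+\varepsilon$, then $\Delta_t\ge w_2\varepsilon$. Indeed, the bound on any one reward $w_iY_i$ leaves one of the first two summands unused.
- If $Y_1,\dots,Y_N\le\alpha_t-\varepsilon$, then $\Delta_t\ge\varepsilon/2$. In this case $\alpha_t\ge\varepsilon$, the first $N$ rewards are at most $\alpha_t-\varepsilon$, and each later reward is at most $\alpha_t/2+w_i(Y_i-\alpha_t)^+$.

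By independence, both $\mathbb P(Y_1\ge\alpha_t+\varepsilon)^2$ and $\mathbb P(Y_1\le\alpha_t-\varepsilon)^N$ tend to zero. So the monotone functions $Q_t$ converge to $\alpha_*$ in measure, and hence uniformly on compact subsets of $(0,1)$. For $0<p<1$,
$$\phi(p)\ge R_t(p)=R_t(1/B)+\int_{1/B}^pQ_t(u)\,du\ \longrightarrow\ \phi(1/B)+\alpha_*(p-1/B).$$
This line is below $\phi$ and touches it at the interior point $1/B$. It is therefore the tangent there. ∎

### A.8 Proofs of Corollary 13 and Theorem 14: Monotone discount factors

**One observation per phase.** Let $W(x)=\sum_{j\ge0}\Gamma_jx^j$, taking $\gamma_j=0$ for $j\ge S$ when $S$ is finite. At $x=1-p$, we have $\phi''=(2W'^2-WW'')/W^3$. The coefficient of $x^{N-2}$ in the numerator is
$$\sum_{j=0}^N\Gamma_j\Gamma_{N-j}\,\kappa_j,\qquad\kappa_j=3j(N-j)-\frac{N(N-1)}2 .\tag{10}$$
The $\kappa_j$ sum to zero and increase as $j$ moves toward $N/2$. Also,
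$$\Gamma_{j+1}\Gamma_{N-j-1}-\Gamma_j\Gamma_{N-j}=\Gamma_j\Gamma_{N-j-1}(\gamma_{j+1}-\gamma_{N-j}).$$

For nonincreasing factors, the products $\Gamma_j\Gamma_{N-j}$ are therefore ordered in the same way as the $\kappa_j$. Chebyshev's sum inequality [10] says that similarly ordered sequences satisfy $(N+1)\sum a_jb_j\ge\sum a_j\sum b_j$. It makes (10) nonnegative, so $\phi$ is convex. For nondecreasing factors the order is reversed, and $\phi$ is concave.

**Proof of Corollary 13.** Let the phases have length $d$. Write $\phi_0$ for the envelope with the same factors and phases of length one. Write $\psi(p)=p/(1-(1-p)^d)$ for the envelope of $d$ unit weights. Both are convex by the preceding argument, and
$$\phi(p)=\psi(p)\,\phi_0\big(1-(1-p)^d\big).$$
The function $\phi_0$ is the supremum of its tangents $t\mapsto m+yt$, which have $m,y\ge0$. Hence $\phi$ is the supremum of the convex functions $m\psi(p)+yp$, and is convex. Apply Theorem 12. The case $B=1$ is trivial. ∎

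**Proof of Theorem 14.** Here $\phi$ is concave and $B\phi(0)=1$. The formula is Theorem 9 with $J=0$.

A concave function lies above one of its tangents only if it is affine. An affine $\phi$ means $W(x)=1/(1-\gamma_1x)$, so all factors are equal. In every other case, Theorem 12 gives strict inequality.

Finally, $\phi'$ lies between $\phi'(1)=w_2$ and $\phi'(0)=\sum_i(i-1)w_i/B^2$. If the latter is at most $1$, then $w_i\phi'(U_i)\le w_2\le\phi'(U_1)$ for all $i\ge2$. The expected supremum is then $\phi(1)-\phi(0)=1-1/B$, and $\mathrm{CR}(w)=B/(2B-1)$. ∎
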